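\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{discussion}[1]{\par\medskip\noindent\textit{#1.}\ }{\par\medskip}

\newcommand{\Cch}{C_{\mathrm{ch}}}
\newcommand{\Cgate}{C_{\mathrm{gate}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sG}{s_{\mathcal G}}
\newcommand{\tG}{t_{\mathcal G}}

\title{Severing the Cut:\\ A Short Proof of the Min-Cut Converse for\\
Remote Inference from Unreliable Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cut-set converses are usually proved by conditioning on what one side of the
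cut knows. Liu, Ma, and Tafazolli took this route for remote inference over a
memoryless channel, with a receiver that is a directed acyclic graph whose
edges are interactive routines on memoryless noisy primitives. Their main
theorem bounds the information in the final estimate by the smaller of the
channel supply and the minimum cut of the primitive supplies. We prove the same
theorem, under the same hypotheses, with no conditional mutual information.
Replace every primitive output on a cut by an independent sample from its own
marginal law. The estimate becomes independent of the observation, and the
relative entropy between the true and the altered system is exactly the sum of
the single-use mutual informations on the cut. The same replacement handles the
physical channel. The device is borrowed from auxiliary-channel converses and
from the study of causal influence. The distortion form of the theorem, for
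i.i.d.\ sources, is also proved in full.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{receiver} that keeps its intermediate results in unreliable
memory can lose information after the channel has delivered it. Liu, Ma, and
Tafazolli~\cite{LMT} model such a receiver by a directed acyclic graph (DAG).
Each edge $e$ is a \emph{committed interface}: whatever crosses it must pass
through at most $m_e$ uses per sample of a memoryless primitive of capacity
$\Cgate$. The physical channel is memoryless, has capacity $\Cch$, and is used
$n$ times per sample. Their main result~\cite[Theorem~IV.9]{LMT} states that an
observation block $Y^T$ and the final estimate $\hat X^T$ satisfy
\begin{equation}
  \frac1T I(Y^T;\hat X^T)\le
  \min\Big\{n\Cch,\ \min_{\Omega}\sum_{e\in\partial^+(\Omega)}m_e\Cgate\Big\}.
  \label{eq:main}
\end{equation}
Here $\Omega$ ranges over the node sets that contain the input node but not the
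output node, and $\partial^+(\Omega)$ is the set of edges leaving $\Omega$.

\paragraph{The difficulty}
The primitives on a cut do not form one block channel. An edge may choose each
input after seeing its earlier outputs. A path may also leave $\Omega$ and
return, so that outputs on one cut edge affect inputs on another. A proof by
conditional mutual information has to account for these dependences in its
conditioning.

\paragraph{Approach and scope}
We compare the system with a copy in which the primitives on the cut ignore
their inputs. The two systems use the same rules for choosing inputs, so those
rules contribute nothing to the relative entropy between them, however adaptive
they are. The model and the theorem belong to~\cite{LMT}; this paper supplies a
simpler proof. It does not treat the achievability or noisy-logic results of
that work.

\subsection{Related Work and Positioning}

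\paragraph{Cut-set proofs by conditioning}
The proof in~\cite{LMT} first bounds a single interactive routine
(Lemma~III.1), much as in Shannon's feedback converse~\cite{Shannon56}. It then
isolates the randomness on the output side of the cut (Lemma~IV.8), sorts the
cut edges, and expands a conditional mutual information along that order. For
each edge it checks a Markov chain and verifies that the single-routine bound
survives the conditioning. The physical channel is handled by a separate
argument. The classical cut-set bound~\cite[Theorem~15.10.1]{CoverThomas} also
proceeds by conditioning. A close counterpart of~\eqref{eq:main} for
synchronous networks is~\cite[Lemma~2]{XuRaginsky}, which Xu and Raginsky trace
to Ayaso et al.\ and to Como and Dahleh. Its proof takes one chain of
conditional informations over time and a second over classes of edges. Han's
converse for acyclic networks~\cite{Han} treats the channels of a cut as a
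single block without feedback. Subsection~\ref{subsec:reentry} shows that this
step is not available in the present model.

\paragraph{Auxiliary channels and severed arrows}
Comparing a channel with one whose output ignores its input is the idea of the
meta-converse~\cite{PPV}; see~\cite{PV} for channels with feedback. Fong and
Tan~\cite{FongTan} carry it to networks, where they construct tilted
``simulating distributions'' and use R\'enyi divergence to obtain strong
converses. The comparison law used below is the post-cutting distribution of
Janzing, Balduzzi, Grosse-Wentrup, and Sch\"olkopf~\cite{Janzing}. They define
the causal strength of a set of arrows as the relative entropy to that law, and
they decompose it into local terms. These works are the closest antecedents of
our argument, and we claim no priority for the device.

\subsection{Contributions}

\paragraph{One inequality for both supplies}
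Lemma~\ref{lem:sever}, whose proof is a single display, gives both terms
of~\eqref{eq:main}. The only property of the graph left to check is that
severing a cut disconnects the output. No result of~\cite{LMT}, no cut-set
theorem, and no channel coding converse is invoked.

\paragraph{Consequences}
Corollary~\ref{cor:distortion} gives the distortion form~\cite[Eq.~(2)]{LMT}
for i.i.d.\ sources. For bit-flip primitives and a uniform label, the same
comparison also gives a strong converse (Subsection~\ref{subsec:binary}).

\subsection{Paper Outline}
Section~\ref{sec:model} sets out the model. Section~\ref{sec:sever} proves the
severing bound, and Section~\ref{sec:cut} deduces the converse.
Section~\ref{sec:examples} contains two examples, which the proof does not use.

\section{Model and Receiver Architecture}
\label{sec:model}

This section restates the setting of~\cite{LMT} and lists the textbook facts
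that we need.

\subsection{Notation and Conventions}
Alphabets are standard Borel, maps are measurable, and logarithms are to
base~2. We write $\KL(\cdot\|\cdot)$ for relative entropy and keep $D$ for
distortion. The following facts hold with values in $[0,\infty]$;
see~\cite{PolyanskiyWu}.
\begin{itemize}
\item \textbf{(F1) Distance to a product law:} for all laws $\mu$ and $\nu$,
\[
  \KL(P_{UV}\|\mu\times\nu)=I(U;V)+\KL(P_U\|\mu)+\KL(P_V\|\nu)\ge I(U;V).
\]
\item \textbf{(F2) Data processing:} applying the same map to two laws does not
increase their relative entropy.
\item \textbf{(F3) Chain rule:} if $P$ and $Q$ generate $V_1,\dots,V_r$ in
succession from kernels $P_j$ and $Q_j$, then
\[
  \KL(P\|Q)=\sum_{j=1}^r \mathbb E_P\,
  \KL\big(P_j(\cdot|V^{j-1})\,\big\|\,Q_j(\cdot|V^{j-1})\big).
\]
\end{itemize}
We also use the concavity of mutual information in the input law of a fixed
channel.

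\subsection{Source, Channel, and Standing Assumptions}
Fix a blocklength $T$. A possibly stochastic encoder maps the observations
$Y^T$ to channel inputs $S^{nT}$. The receiver gets $R^{nT}$ and outputs an
estimate $\hat X^T$ of a latent block $X^T$.
\begin{itemize}
\item \textbf{(S1) Remote source:} the pairs $(X_t,Y_t)$ are i.i.d.\ with law
$P_{X,Y}$, and the system sees $X^T$ only through $Y^T$, that is,
$X^T\to Y^T\to\hat X^T$.
\item \textbf{(S2) Memoryless channel:} given $(Y^T,S^{nT})$, the outputs
$R_\ell$ are independent with laws $P_{R|S}(\cdot|S_\ell)$. The input meets the
channel's constraint, if any: the average law $\frac1{nT}\sum_\ell P_{S_\ell}$
lies in the admissible set $\mathcal P$. This covers peak and average-cost
constraints. The capacity is $\Cch\triangleq\sup_{P_S\in\mathcal P}I(S;R)$.
\end{itemize}

\subsection{Receiver Computation Graph}
A primitive is a channel $P_{Z|A}$ of capacity
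$\Cgate\triangleq\sup_{P_A}I(A;Z)$. It is realized as $Z=\phi(A,N)$, where the
noise $N$ is such that $\phi(a,N)\sim P_{Z|A}(\cdot|a)$ for every $a$.

\begin{definition}[DAG receiver {\cite[Definition~IV.7]{LMT}}]
\label{def:dag}
Let $G=(\mathcal V,\mathcal E)$ be a finite DAG, with parallel edges allowed.
Its input node holds $U_{\sG}=R^{nT}$, and its output node holds
$U_{\tG}=\hat X^T$. An edge $e=(u,v)$ makes a fixed number $M_e\le m_eT$ of
primitive uses,
\begin{equation}
  A_{e,i}=\alpha_{e,i}(U_u,Z_e^{i-1},\xi_e),\qquad
  Z_{e,i}=\phi(A_{e,i},N_{e,i}),\qquad i=1,\dots,M_e.
  \label{eq:edge}
\end{equation}
The value delivered by $e$ and the state of a node $v\ne\sG$ are
\begin{equation}
  W_e=\beta_e(Z_e^{M_e},\xi_e),\qquad
  U_v=g_v\big((W_e)_{e\text{ entering }v},\,\zeta_v\big).
  \label{eq:node}
\end{equation}
The seeds $\xi_e,\zeta_v$ and the noises $N_{e,i}$ are mutually independent,
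and as a family they are independent of $(Y^T,R^{nT})$.
\end{definition}

A \emph{cut} is a set $\Omega\subseteq\mathcal V$ with $\sG\in\Omega$ and
$\tG\notin\Omega$. Its boundary $\partial^+(\Omega)$ consists of the edges from
$\Omega$ to its complement.

\section{An Information Bound by Severing Channel Uses}
\label{sec:sever}

This section describes the system as a sequence of random draws and measures
the effect of changing some of them.

The law of $(Y^T,\hat X^T)$ is obtained by drawing, in turn, the pair
$(Y^T,S^{nT})$, the symbols $R_\ell$, the seeds, and the symbols $Z_{e,i}$ in
any order in which the receiver can compute them. Call this sequence a
\emph{run} and let $P$ be its law. The noises $N_{e,i}$ are not recorded in the
run, while all $A_{e,i}$, $W_e$, and $U_v$ are functions of it.

A \emph{channel use} $k$ is any one of the draws $R_\ell$ or $Z_{e,i}$. Write
$Z_k$ for its output, $A_k$ for its input ($S_\ell$ or $A_{e,i}$), and
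$\kappa_k$ for its channel ($P_{R|S}$ or $P_{Z|A}$). The earlier draws
determine $A_k$, and given those draws $Z_k$ has law $\kappa_k(\cdot|A_k)$.
This follows from (S2) for $R_\ell$, and from the independence of $N_{e,i}$ for
$Z_{e,i}$.

To \emph{sever} use $k$ is to draw $Z_k$ instead from its original marginal law
$P_{Z_k}$, independently of all earlier draws. Every other rule stays the same.
Mutual informations always refer to $P$.

\begin{lemma}[Severing bound]
\label{lem:sever}
Let $Q$ be the law of the run after a set $\mathcal K$ of channel uses has been
severed. If $Y^T$ and $\hat X^T$ are independent under $Q$, then
\[
  I(Y^T;\hat X^T)\le\sum_{k\in\mathcal K}I(A_k;Z_k).
\]
\end{lemma}

\begin{proof}
The law $Q_{Y^T\hat X^T}$ is a product, and $P$ and $Q$ use the same kernel at
every draw outside $\mathcal K$. Hence
\[
  I(Y^T;\hat X^T)
  \overset{\text{(F1)}}{\le}\KL\big(P_{Y^T\hat X^T}\big\|Q_{Y^T\hat X^T}\big)
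  \overset{\text{(F2)}}{\le}\KL(P\|Q)
  \overset{\text{(F3)}}{=}\sum_{k\in\mathcal K}\mathbb E_P\,
     \KL\big(\kappa_k(\cdot|A_k)\big\|P_{Z_k}\big)
  =\sum_{k\in\mathcal K}I(A_k;Z_k).\qedhere
\]
\end{proof}

\section{Compute Cuts Under Committed Interfaces}
\label{sec:cut}

We apply Lemma~\ref{lem:sever} once inside the receiver and once to the
physical channel, and then pass from information to distortion.

\subsection{General DAG Min-Cut Theorem}

\begin{theorem}[Compute min-cut converse {\cite[Theorem~IV.9]{LMT}}]
\label{thm:main}
Assume \textup{(S2)}. For every $T$, every receiver as in
Definition~\ref{def:dag}, and every cut $\Omega$,
\[
  \frac1T I(Y^T;\hat X^T)\le
  \min\Big\{n\Cch,\ \sum_{e\in\partial^+(\Omega)}m_e\Cgate\Big\}.
\]
Minimizing over $\Omega$ gives~\eqref{eq:main}.
\end{theorem}

\begin{proof}
In a severed system, let $\Theta$ collect the seeds, the primitive noises, and
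the replacement symbols. Then $\Theta$ is independent of $Y^T$, so
Lemma~\ref{lem:sever} applies whenever $\hat X^T$ is a function of $\Theta$.

\emph{(Computation cut)} Sever all uses on the edges of $\partial^+(\Omega)$.
Consider an edge $e=(u,v)$ with $v\notin\Omega$. If $u\in\Omega$, then
$Z_e^{M_e}$ consists of replacement symbols, so $W_e$ is a function of
$\Theta$. If $u\notin\Omega$, then $W_e$ is a function of $(U_u,\Theta)$
by~\eqref{eq:edge} and~\eqref{eq:node}. Since $\sG\in\Omega$, induction in
topological order shows that every $U_v$ with $v\notin\Omega$ is a function of
$\Theta$. This includes $U_{\tG}=\hat X^T$, and therefore
\[
  I(Y^T;\hat X^T)\le\sum_{e\in\partial^+(\Omega)}\sum_{i=1}^{M_e}
  I(A_{e,i};Z_{e,i})\le T\sum_{e\in\partial^+(\Omega)}m_e\Cgate.
\]

\emph{(Communication cut)} Sever the $nT$ physical channel uses instead. Now
$R^{nT}$ is part of $\Theta$, so $\hat X^T$ is again a function of $\Theta$.
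By the lemma, concavity, and the input constraint,
\[
  I(Y^T;\hat X^T)\le\sum_{\ell=1}^{nT}I(S_\ell;R_\ell)\le nT\Cch.\qedhere
\]
\end{proof}

\begin{discussion}{Interpretation}
The graph is examined only under $Q$, where nothing crosses the cut.
Expectations are taken only under $P$, where each use contributes its own term
$I(A_k;Z_k)$. Severing one use may change the laws of later inputs a great
deal, but those altered laws never enter the calculation. This is why feedback
within an edge and paths returning to $\Omega$ need no separate treatment.
\end{discussion}

\begin{remark}[Serial chains and heterogeneous primitives]
If $G$ is a path of $K$ edges with total budget at most $m$, then some edge has
$m_e\le m/K$. The bound becomes $\min\{n\Cch,(m/K)\Cgate\}$, and $K=2$ gives
the twofold hard-separation loss of~\cite{LMT}. Lemma~\ref{lem:sever} allows a
different channel at each use, so with a fixed assignment of unequal primitives
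the cut value is the sum of their capacities.
\end{remark}

\subsection{Distortion Consequences}
For a distortion measure $d$, the indirect rate--distortion function
$R_{X|Y}(D)$ is the infimum of $I(Y;\hat X)$ over all $X\to Y\to\hat X$ with
$(X,Y)\sim P_{X,Y}$ and $\mathbb E\,d(X,\hat X)\le D$. As in~\cite{LMT}, the
distortions involved are assumed integrable.

\begin{corollary}[Supply--demand form]
\label{cor:distortion}
Assume \textup{(S1)} and \textup{(S2)}. If a receiver as in
Definition~\ref{def:dag} attains
$\frac1T\sum_t\mathbb E\,d(X_t,\hat X_t)\le D$, then $R_{X|Y}(D)$ is at most
the right-hand side of~\eqref{eq:main}.
\end{corollary}

\begin{proof}
We use the usual time-sharing argument. Let $J$ be uniform on $\{1,\dots,T\}$
and independent of everything else. By (S1), $(X_J,Y_J)\sim P_{X,Y}$, and the
law of $X_J$ given $(J,Y^T,\hat X^T)$ is $P_{X|Y}(\cdot|Y_J)$. Thus
$(X_J,Y_J,\hat X_J)$ is feasible for $R_{X|Y}(D)$, and
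\[
  T R_{X|Y}(D)\le T\,I(Y_J;\hat X_J,J)=\sum_{t=1}^T I(Y_t;\hat X_t)
  \le\sum_{t=1}^T I(Y_t;\hat X^T,Y^{t-1})=I(Y^T;\hat X^T).
\]
The two equalities are the chain rule with $I(Y_J;J)=0$ and
$I(Y_t;Y^{t-1})=0$, respectively. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Examples}
\label{sec:examples}

In both examples the primitive is a binary symmetric channel with crossover
probability $\varepsilon\in(0,\frac12)$, so $\Cgate=1-h_2(\varepsilon)$, where
$h_2$ is binary entropy.

\subsection{A Minimum Cut That a Path Crosses Twice}
\label{subsec:reentry}
One might hope to shorten the proof by bounding the information between all the
inputs and all the outputs on a cut. That quantity can exceed the cut value.
Take nodes $\sG,a,b,\tG$. Give one use to each of $(\sG,a)$ and $(b,\tG)$, with
input--output pairs $(A_1,Z_1)$ and $(A_2,Z_2)$. Give an odd number $L\ge3$ of
uses to each of $(\sG,b)$, $(a,b)$, and $(a,\tG)$. The unique minimum cut is
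$\{\sG,b\}$, of value $2\Cgate$.

Let $A_1$ be a fair bit, let $a$ repeat $Z_1$ on all $L$ uses of $(a,b)$, and
let $A_2$ be the majority of the results. Then
\[
  I(A_1,A_2;Z_1,Z_2)\ge I(A_2;Z_1)\longrightarrow1\qquad(L\to\infty),
\]
and the limit exceeds $2\Cgate$ when $\Cgate<\frac12$. Lemma~\ref{lem:sever}
involves only $I(A_1;Z_1)+I(A_2;Z_2)\le2\Cgate$.

\subsection{Binary Label Recovery}
\label{subsec:binary}
Suppose that the receiver outputs a guess $\hat B$ of a uniform $q$-bit label
$B$ determined by $Y^T$. Suppose also that some cut carries $M$ uses, with
$\Delta\triangleq q-M\Cgate>0$. Define $Q$ by replacing the outputs of these
uses with fair coins. The independence argument in Theorem~\ref{thm:main} does
not depend on the replacement laws, so $Q(\hat B=B)=2^{-q}$.

The log-likelihood ratio is
$\Lambda=\log\frac{dP}{dQ}=\sum_k\log\big(2P_{Z|A}(Z_k|A_k)\big)$, summed over
the $M$ uses. Each term depends only on whether its bit was flipped. Under $P$
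the terms are therefore i.i.d., with mean $\Cgate$ and variance
$V=\varepsilon(1-\varepsilon)\log^2\frac{1-\varepsilon}{\varepsilon}$. With
$\gamma=M\Cgate+\Delta/2$, the usual threshold argument~\cite{PPV} and
Chebyshev's inequality give
\[
  P(\hat B=B)\le2^{\gamma}Q(\hat B=B)+P(\Lambda>\gamma)
  \le2^{-\Delta/2}+\frac{4MV}{\Delta^2}.
\]
If $M=O(T)$ and $\Delta$ grows linearly in $T$, the probability of a correct
guess tends to zero. This is a counterpart for DAG receivers of the network
strong converse in~\cite{FongTan}.

\section{Conclusion}
For acyclic receivers with committed interfaces and memoryless primitives, the
compute min-cut converse reduces to one relative-entropy identity. Severing a
cut makes the estimate independent of the observation and costs at most one
channel capacity per severed use. The total cost bounds the information that
the estimate carried, whether the cut lies in the physical channel or inside
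the receiver.

\end{document}
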